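\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Top}{Top}

\title{Spherical Biquadratic Programming and Tensor Spectral Norms\\ in Polynomial Time under a Bounded Unfolding Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each mode unfolding of a tensor gives an upper bound on the values of its form over unit spheres. We prove that if these bounds are all within a constant factor of the optimum, then the optimum can be found in polynomial time, to exponentially small error. Precisely, let $\kappa$ be the squared ratio of the largest bound to the optimal value, and let $L$ be the input length. A randomized algorithm finds a global solution with relative error $2^{-b}$ in $(L+b)^{O(\kappa)}$ bit operations. This holds for spherical biquadratic programs with negative optimal value, and for the spectral norm of tensors of any fixed order. No rank or nondegeneracy condition is needed. Under the randomized Exponential Time Hypothesis, the exponent is optimal up to a constant factor. Consequently, best rank-one approximation takes polynomial time for dense nonnegative tensors, for sparse tensors of bounded degree, and whenever it captures a fixed fraction of the squared Frobenius norm. The largest M-eigenvalue of a positive semi-definite biquadratic Cauchy tensor is computable in quasi-polynomial time, and in polynomial time when the generating vectors are comparable. For indefinite Cauchy tensors the problem is NP-hard.
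\end{abstract}

\section{Introduction}

Optimization of forms over unit spheres underlies best rank-one approximation, strong ellipticity tests and the measurement of entanglement. A basic model is biquadratic polynomial programming (BPP):
\begin{equation}\label{bpp}
f_{\min}=\min\{f(x,y)=\A xyxy:\ x\in\R^m,\ y\in\R^n,\ \|x\|=\|y\|=1\}.
\end{equation}
This problem is NP-hard \cite{LNQY}, as is the closely related tensor spectral norm \cite{HL}. Semi-definite relaxations give bounds on the optimum \cite{LNQY}. Block methods, such as maximum block improvement \cite{CHLZ} and proximal alternating minimization (PAM) \cite{CHWZ}, give stationary points.

Global algorithms with polynomial running time are of two main kinds. Algebraic methods reach high accuracy, but require exact structure, such as a fixed dimension \cite{FW} or a fixed number of quadratic forms \cite{GP}. Approximation schemes reach the additive error $\varepsilon\|\A\|_F$ in polynomial time for each fixed $\varepsilon$ \cite{VKKV,SW,BKS}; see \cite{BH} for other norms and \cite{BM} for high order. Their exponents depend on $1/\varepsilon$, unless the exact rank is bounded. In the related problem of learning a closest product state, Bakshi et al.\ \cite{Bakshi} obtain polynomial dependence on $1/\varepsilon$ when the optimal fidelity exceeds $5/6$, and ask how far this threshold can be lowered.

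Recently, Chen, Chen and Qi \cite{CCQ} characterized the positive semi-definite biquadratic Cauchy tensors and gave a sublinear rate for the convergence of PAM to a KKT point. Their experiments on Cauchy tensors and random tensors converge in a few iterations, although global optimality is not guaranteed. They close by proposing the study of low-rank and sparse structure and of the resulting computational complexity.

In this paper we show that a single parameter governs the global problem for Cauchy, dense, low-rank and sparse tensors. Let $\rho$ be the largest operator norm of a mode unfolding of the tensor $\A$, let $v$ be the optimal value, and put
\begin{equation}\label{gap}
\kappa=\rho^2/v^2,\qquad K=\|\A\|_F^2/v^2,\qquad\text{so that }1\le\kappa\le K.
\end{equation}
We call $\kappa$ the \emph{unfolding gap}. The contributions are as follows.

\medskip
\noindent(1) A BPP with $f_{\min}<0$ and input length $L$ can be solved globally, with relative error $2^{-b}$, in randomized time $(L+b)^{O(\kappa)}$ and in deterministic time $L^{O(1)}(K+b)^{O(K)}$ (Theorem~\ref{main}). The same holds for the spectral norm in every fixed order. Thus the accuracy leaves the exponent, and the time is polynomial in $\log(1/\varepsilon)$. In particular, for explicitly given tensors of fixed order, any positive constant fidelity $1/K$ suffices.

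\noindent(2) Under the Exponential Time Hypothesis, neither exponent can be made sublinear, even for negative semi-definite biquadratic tensors (Theorem~\ref{eth}). The optimal exponent is therefore $\Theta(\kappa)$ under the randomized form of that hypothesis.

\noindent(3) We bound $\kappa$ or $K$ for semi-definite Cauchy tensors and for the other classes above (Theorems~\ref{cauchy} and~\ref{classes}). Without the sign condition of \cite{CCQ}, the BPP for Cauchy tensors is NP-hard (Theorem~\ref{np}).

\medskip
The algorithm first locates a solution roughly by Gaussian contractions. This device is used for tensor decomposition by Ma, Shi and Steurer \cite{MSS} and Schramm and Steurer \cite{SS}, and our analysis of it follows the proof of the dual Sudakov inequality \cite[Section~3.3]{LT}. Near the solution, only $O(\kappa)$ directions can be degenerate. We keep these coordinates as indeterminates and eliminate the others, as in a Lyapunov--Schmidt reduction, by running Ulm's inverse-free Newton iteration \cite{Ulm} symbolically. What remains is a problem of degree $(b+\log\kappa)^{O(1)}$ in $O(\kappa)$ variables.

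Section~2 fixes notation and recalls the tools. Section~3 estimates the gaps of structured tensors. Section~4 reduces the BPP to a fixed point problem, and Section~5 gives the algorithm and its analysis. Section~6 proves the hardness results, and Section~7 concludes.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $P_V$ is the orthogonal projector onto a subspace $V$. The order $p\ge3$ of the tensors is fixed, and implied constants depend only on $p$. Inputs are rational tensors with all entries listed, and $L$ is their total bit length.

An $m\times n$ biquadratic tensor satisfies $a_{ijkl}=a_{kjil}=a_{ilkj}$, and its form is $f(x,y)=\sum a_{ijkl}x_iy_jx_ky_l$. It is positive (negative) semi-definite if $f\ge0$ ($f\le0$). The extreme values of $f$ on the spheres are its extreme M-eigenvalues.

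For a tensor $\B$ of order $p$, let $B_{(k)}$ be the matrix whose columns are the mode-$k$ fibers, and let $\rho(\B)=\max_k\|B_{(k)}\|$. The spectral norm is
\begin{equation}\label{mlp}
\|\B\|_\sigma=\max\{\B(x_1,\dots,x_p):\ \|x_1\|=\dots=\|x_p\|=1\}.
\end{equation}
It satisfies $\|\B\|_\sigma\le\rho(\B)\le\|\B\|_F$. A best rank-one approximation of $\B$ has squared error $\|\B\|_F^2-\|\B\|_\sigma^2$. By \cite{CHWZ} (see \cite[Theorem~5]{CCQ}),
\begin{equation}\label{nsd}
f_{\min}=-\|\A\|_\sigma\quad\text{if the biquadratic tensor $\A$ is negative semi-definite.}
\end{equation}
For a symmetric tensor $\T$ of order $p$ and dimension $N\ge2$, let $\T t^k$ be its contraction with $k$ copies of $t$, and let
\begin{equation}\label{sym}
\lambda(\T)=\max\{\T t^p:\ \|t\|=1\}.
\end{equation}
For each of the problems \eqref{bpp}, \eqref{mlp} and \eqref{sym}, the numbers $\kappa$ and $K$ are defined by \eqref{gap} from its tensor and its optimal value $v\ne0$. For an integer $b\ge1$, a \emph{$b$-optimal solution} consists of nonzero rational vectors whose normalizations have objective value within $2^{-b}|v|$ of $v$.

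We use three known results.

\begin{lemma}\label{tools}
{\rm(i)} Given a rational matrix $B$ and a rational $\eta>0$, one can compute in polynomial time a rational basis of a subspace $V=\Top(B,\eta)$ such that $\|(I-P_V)B\|\le2\eta$ and $\dim V$ is at most the number of singular values of $B$ above $\eta$. In particular, $\dim V\le\|B\|_F^2/\eta^2$.

{\rm(ii)} If $A_\alpha$ are symmetric $N\times N$ matrices and $g_\alpha$ are independent standard Gaussian variables, then
$\E\|\sum_\alpha g_\alpha A_\alpha\|\le\sqrt{2\ln(2N)}\,\|\sum_\alpha A_\alpha^2\|^{1/2}$.

{\rm(iii)} The real solvability of $s$ polynomial inequalities in $r\ge1$ variables, of degree at most $D\ge2$ and with $\tau$-bit integer coefficients, can be decided in $\tau^{O(1)}(sD)^{O(r)}$ bit operations.
\end{lemma}

Part (i) is the truncated singular value decomposition, computed to finite precision \cite{PC}. Part (ii) is \cite[Theorem~4.1.1]{Tropp}, and part (iii) is \cite[Theorem~1.1]{Ren}. The next lemma is also classical \cite[Section~3.3]{LT}.

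\begin{lemma}\label{shift}
Let $g$ be a standard Gaussian vector, and let $|\cdot|$ be a seminorm with $\E|g|\le s$, where $s>0$. Then $\Pr[\,|g-z|\le2s\,]\ge\frac12e^{-\|z\|^2/2}$ for every $z$.
\end{lemma}

\begin{proof}
The set $S=\{g:|g|\le2s\}$ is symmetric, and it has probability at least $1/2$ by Markov's inequality. A change of variables gives
$\Pr[g\in z+S]=e^{-\|z\|^2/2}\,\E[1_S(g)\cosh\langle g,z\rangle]$, and the claim follows.
\end{proof}

\section{Unfolding gaps of Cauchy tensors and other structured tensors}

The biquadratic Cauchy tensor with generating vectors $c\in\R^m$ and $d\in\R^n$ has entries
\[
a_{ijkl}=\frac1{c_i+c_k+d_j+d_l},
\]
where all denominators are assumed nonzero. It is positive semi-definite exactly when all $c_i+d_j>0$ \cite[Theorem~1]{CCQ}. In that case, maximizing its form is the BPP for the negative semi-definite Cauchy tensor generated by $-c$ and $-d$. We assume that $c$ and $d$ are sorted increasingly.

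\begin{theorem}\label{cauchy}
Let $\A$ be a positive semi-definite biquadratic Cauchy tensor with largest M-eigenvalue $\lambda$.

{\rm(i)} We have $\|\A\|_F^2\le16\ln(2mn)\,\lambda^2$.

{\rm(ii)} If $m=n$, the vectors $c,d$ are positive, and $\gamma^{-1}\le c_i/d_i\le\gamma$ for all $i$, then $\rho(\A)^2\le\pi^3(1+\gamma)^2\lambda^2$.
\end{theorem}

\begin{proof}
Evaluating $f$ at the normalized indicator vectors of $[i]$ and $[j]$ gives
\begin{equation}\label{test}
\lambda\ge\frac{ij}{2(c_i+d_j)}.
\end{equation}

(i) Let $s_1\le\dots\le s_{mn}$ be the numbers $c_i+d_j$ in increasing order. Given $q$, take the largest $i$ with $c_i+d_1\le s_q$ and the largest $j$ with $c_1+d_j\le s_q$. Then $q\le ij$, and $c_i+d_j\le2s_q$ because $c_1+d_1>0$. Hence \eqref{test} gives $s_q\ge q/(4\lambda)$, and
\[
\|\A\|_F^2=\sum_{q,q'}\frac1{(s_q+s_{q'})^2}\le16\lambda^2\sum_{q,q'=1}^{mn}\frac1{(q+q')^2}\le16\lambda^2\ln(2mn).
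\]

(ii) By \eqref{test} with $j=i$, both $c_i$ and $d_i$ are at least $i^2/(2(1+\gamma)\lambda)$. Therefore
\[
0<a_{ijkl}\le\frac{2(1+\gamma)\lambda}{i^2+j^2+k^2+l^2}.
\]
Comparison with an integral over the positive octant gives
\[
\sum_{j,k,l\ge1}\frac1{(i^2+j^2+k^2+l^2)(i'^2+j^2+k^2+l^2)}
\le\frac\pi2\int_0^\infty\frac{r^2\,{\rm d}r}{(i^2+r^2)(i'^2+r^2)}=\frac{\pi^2}{4(i+i')}.
\]
So for each unfolding $M$ of $\A$, the positive matrix $MM^\top$ has entries at most $\pi^2(1+\gamma)^2\lambda^2/(i+i')$. By Hilbert's inequality, the matrix $(1/(i+i'))$ has norm at most $\pi$.
\end{proof}

Next we consider problem \eqref{mlp}. By \eqref{nsd}, the bounds also apply to negative semi-definite BPPs.

\begin{theorem}\label{classes}
Let $\B\neq0$ be a tensor of order $p$.

{\rm(i)} If its entries lie in $[0,1]$ and have mean $a$, then $K\le1/a$.

{\rm(ii)} If all its mode unfoldings have rank at most $r$, then $K\le r^{p-1}$.

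{\rm(iii)} If it has degree at most $\Delta$, meaning that each index of each mode occurs in at most $\Delta$ nonzero entries, then $\kappa\le\Delta$.

{\rm(iv)} Adding a tensor $\mathcal E$ with $\rho(\mathcal E)\le\|\B\|_\sigma/2$ multiplies $\kappa$ by at most $9$.
\end{theorem}

\begin{proof}
(i) If there are $M$ entries, then $\|\B\|_F^2\le aM$, and constant vectors give $\|\B\|_\sigma\ge a\sqrt M$.

(ii) Every fiber has norm at most $\|\B\|_\sigma$. After orthogonal changes of bases, at most $r^{p-1}$ mode-1 fibers are nonzero.

(iii) Let $h$ run over the columns of $B_{(k)}$. By the Cauchy--Schwarz inequality,
\[
\|B_{(k)}^\top x\|^2\le\sum_h\|h\|^2\sum_{i:\,h_i\ne0}x_i^2\le\Delta\|\B\|_\sigma^2\|x\|^2.
\]

(iv) The norm $\rho$ grows by a factor of at most $3/2$, and the spectral norm shrinks by a factor of at most $2$.
\end{proof}

The two parameters can be far apart. The diagonal tensor with $N$ unit entries has $\kappa=1$ and $K=N$.

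\section{Spherical biquadratic programming}

We first reduce to a form on a single sphere.

\begin{lemma}\label{reduce}
Problem \eqref{bpp} with $f_{\min}<0$, and problem \eqref{mlp} with $\B\ne0$, reduce in polynomial time to problem \eqref{sym} with $\lambda(\T)>0$. The reduction does not increase $\kappa$ or $K$ by more than a constant factor, and it preserves $b$-optimality.
\end{lemma}

\begin{proof}
For \eqref{bpp}, put $t=(x,y)$ and $\T t^4=-f(x,y)$. For \eqref{mlp}, put $t=(x_1,\dots,x_p)$ and $\T t^p=\B(x_1,\dots,x_p)$. Up to sign, $\T$ is obtained by padding with zeros and averaging over permutations of the modes. Neither operation increases $\rho$ or the Frobenius norm.

On the unit sphere we have the sharp bounds $\|x\|^2\|y\|^2\le1/4$ and $\prod_k\|x_k\|\le p^{-p/2}$. Hence $\lambda(\T)$ equals $|f_{\min}|/4$ in the first case and $p^{-p/2}\|\B\|_\sigma$ in the second. The same bounds show that the blocks of a $b$-optimal $t$ form a $b$-optimal solution.
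\end{proof}

From now on, $\T$ is symmetric and $R\ge\max\{1,\rho(\T)\}$ is an integer. Define
\[
G(t)=\T t^{p-1},\qquad\phi(t)=\T t^p/\|t\|^p.
\]
Since $\|\T t\|_F=\|T_{(1)}^\top t\|$, we have
\begin{equation}\label{slice}
\|\T t^k\|_F\le R\|t\|^k\qquad(1\le k\le p).
\end{equation}
The form $\T t^p$ is therefore $pR$-Lipschitz on the unit ball, so that
\begin{equation}\label{lip}
|\phi(t)-\phi(t')|\le2pR\,\|t-t'\|/\|t\|\qquad(t,t'\ne0).
\end{equation}
Suppose that $\T$ has been scaled so that $\lambda=\lambda(\T)\ge1$. A unit maximizer $\bar t$ satisfies the KKT condition $G(\bar t)=\lambda\bar t$. Thus $t_*=\lambda^{-1/(p-2)}\bar t$ satisfies
\begin{equation}\label{fixed}
G(t_*)=t_*,\qquad\phi(t_*)=\lambda,\qquad1/R\le\|t_*\|\le1.
\end{equation}

\section{A global algorithm}

The first step is to approach $t_*$. For $\alpha\in[N]^{p-2}$, let $A_\alpha$ be the $N\times N$ slice of $\T$ with last indices $\alpha$, and write $\T[z]=\sum_\alpha z_\alpha A_\alpha$. Then
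\begin{equation}\label{var}
\T[w^{\otimes(p-2)}]=\T w^{p-2},\qquad\sum_\alpha A_\alpha^2=T_{(1)}T_{(1)}^\top\preceq R^2I.
\end{equation}
Let $M_u$ be the $N\times N^{p-2}$ unfolding of $\T u$.

\begin{algorithm}[Localization]\label{alg1}
The input is $\T$, $R$ and an integer $J\ge1$. Set
\[
\beta=256R\,\big\lceil\sqrt{2\ln(2N)}\big\rceil,\qquad s=16\cdot3^pR,\qquad u^{(0)}=0.
\]
For $j=0,\dots,J-1$, do the following with $u=u^{(j)}$ and $\delta=2^{-j}$.
\begin{enumerate}
\item Draw a standard Gaussian $g\in\R^{N^{p-2}}$. Round $\T[g]/\beta$ to a matrix $B$, with error at most $1/128$ in operator norm.
\item Put $V=\operatorname{span}\{G(u)-u\}+\Top(M_u,3^{1-p}/16)+\Top(B,1/32)$.
\item Draw a standard Gaussian $h\in\R^N$. Round $u+\frac{\delta}{16s}P_Vh$ to $u^{(j+1)}$, with error at most $\delta/8$. If $\|u^{(j+1)}\|>2$, replace it by $0$.
\end{enumerate}
Return $u^{(J)}$.
\end{algorithm}

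\begin{theorem}\label{local}
There is an integer $C=C(p)$ such that every fixed point $t_*$ of $G$ with $\|t_*\|\le1$ satisfies
\[
\Pr\big[\|u^{(J)}-t_*\|\le2^{-J}\big]\ge(2^JN)^{-CR^2}.
\]
\end{theorem}

\begin{proof}
Consider stage $j$, and condition on a history for which $w=t_*-u$ satisfies $\|w\|\le\delta$. This holds for $j=0$. Expanding $t_*=G(u+w)$ gives
\begin{equation}\label{expand}
w=(G(u)-u)+M_uz+(\T w^{p-2})w,\qquad
z=\sum_{k=1}^{p-2}\binom{p-1}ku^{\otimes(p-2-k)}\otimes w^{\otimes k}.
\end{equation}
Since $\|u\|\le2$, we have $\|z\|\le3^{p-1}\delta$ and $\|M_u\|_F\le2R$.

By \eqref{var} and Lemma~\ref{tools}(ii), $\E\|\T[g]\|\le\beta/256$. Apply Lemma~\ref{shift} to the seminorm $\|\T[\cdot]\|$ and the shift $\beta w^{\otimes(p-2)}$, whose length is at most $\beta\delta$. Including the rounding error, we obtain
\begin{equation}\label{good}
\|B-\T w^{p-2}\|\le1/64
\end{equation}
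with probability at least $\frac12e^{-\beta^2\delta^2/2}$.

Assume \eqref{good}. By Weyl's inequality, $B$ has no more singular values above $1/32$ than $\T w^{p-2}$ has above $1/64$. By \eqref{slice}, there are at most $64^2R^2$ of these. Hence
\[
\dim V\le1+1024\cdot9^{p-1}R^2+4096R^2\le s^2.
\]
Moreover, \eqref{expand}, \eqref{good} and Lemma~\ref{tools}(i) give
\[
\|(I-P_V)w\|\le\frac{3^{1-p}}8\|z\|+\Big(\frac1{16}+\frac1{64}\Big)\delta\le\frac\delta4.
\]
Now $\E\|P_Vh\|\le s$. Lemma~\ref{shift}, with the shift $16sw/\delta$, shows that
\[
\Big\|\frac\delta{16s}P_Vh-P_Vw\Big\|\le\frac\delta8
\]
with probability at least $\frac12e^{-128s^2}$. In that event the rounded vector is within $\delta/4+\delta/8+\delta/8=\delta/2$ of $t_*$, and it is not replaced by $0$.

All stages therefore succeed with probability at least
\[
\prod_{j=0}^{J-1}\tfrac14\exp\big(-\beta^24^{-j}/2-128s^2\big)\ge\exp(-\beta^2-129s^2J).
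\]
Since $\beta^2=O(R^2\ln N)$ and $s^2=O(R^2)$, the result follows.
\end{proof}

\begin{remark}
All roundings can be made to $O(J+\log N)$ binary places, so only polynomially many digits of the Gaussian variables are read. Fair coins simulate these digits within total variation distance $2^{-a}$ at an extra cost polynomial in $a$. Take $a=O(R^2(J+\log N))$ large enough, and increase $C$. Then Theorem~\ref{local} holds on a randomized Turing machine, and Algorithm~\ref{alg1} runs in time polynomial in $L$, $R$ and $J$.
\end{remark}

Newton's method cannot be applied directly near $t_*$, because the solution may be degenerate or non-isolated. We therefore leave its component in a small subspace $V$ undetermined. Let $Q=I-P_V$. For a parameter $a\in V$, put
\[
H_a(t)=t-a-QG(t),\qquad H'(t)=I-(p-1)Q\,\T t^{p-2}.
\]
Here $H'$ is the Jacobian of $H_a$. Starting from $t_0=u$ and $B_0=I$, define
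\begin{equation}\label{ulm}
t_{k+1}=t_k-B_kH_a(t_k),\qquad B_{k+1}=2B_k-B_kH'(t_{k+1})B_k.
\end{equation}
The entries of $(t_{k+1},B_{k+1})$ are polynomials of degree at most $p^2$ in the entries of $(a,t_k,B_k)$. Consequently, $t_k=t_k(a)$ is a polynomial map of degree at most $p^{2k}$. Set $\mu=1/(32p^22^p)$.

\begin{lemma}\label{newton}
Let $G(t_*)=t_*$ and $\|t_*\|\le1$. Suppose that, for some $0<\delta\le1$,
\begin{equation}\label{cond}
\|u-t_*\|\le\delta,\qquad\|Q\,\T u^{p-2}\|\le\mu,\qquad\delta\,\|QT_{(1)}\|\le\mu.
\end{equation}
Then $\|t_k(P_Vt_*)-t_*\|\le2^{1-2^k}$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Take $a=P_Vt_*$, so that $H_a(t_*)=0$. Let $\Omega$ be the ball of radius $\delta$ about $t_*$, and let $\Lambda=1/(32\delta)$. Points of $\Omega$ have norm at most $2$. Hence, for $t,t'\in\Omega$,
\[
\|H'(t)-H'(t')\|\le(p-1)(p-2)2^{p-3}\|QT_{(1)}\|\,\|t-t'\|\le\Lambda\|t-t'\|.
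\]
Also $\|I-H'(u)\|\le1/32$. It follows that $\|I-H'(t)\|\le3/32$ and $\|H'(t)^{-1}\|\le4/3$ on $\Omega$.

Put $e_k=\max\{\Lambda\|t_k-t_*\|,\ \|I-B_kH'(t_k)\|\}$. Then $e_0\le1/32$. Suppose that $e_k\le1/32$. Then $t_k\in\Omega$ and $\|B_k\|\le\frac43(1+e_k)\le2$. We have
\[
t_{k+1}-t_*=(I-B_kH'(t_k))(t_k-t_*)+B_k\big[H_a(t_*)-H_a(t_k)-H'(t_k)(t_*-t_k)\big].
\]
The expression in square brackets has norm at most $\frac\Lambda2\|t_k-t_*\|^2$. Thus $\Lambda\|t_{k+1}-t_*\|\le2e_k^2$. In particular $t_{k+1}\in\Omega$, and
\[
\|I-B_kH'(t_{k+1})\|\le e_k+2(e_k+2e_k^2)\le4e_k.
\]
Since $I-B_{k+1}H'(t_{k+1})=(I-B_kH'(t_{k+1}))^2$, we conclude that $e_{k+1}\le16e_k^2$. By induction, $16e_k\le2^{-2^k}$. Finally, $\|t_k-t_*\|\le32e_k$.
\end{proof}

Each step doubles the number of correct digits, but multiplies the degree only by a constant. This allows a global search over the parameter $a$.

\begin{lemma}\label{solve}
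Let $\T$, $R$, $u$ and a basis of an $r$-dimensional subspace $V$ be rational data of total length $\ell$. Given $b$, a deterministic procedure takes $\ell^{O(1)}(r+b+R)^{O(r+1)}$ bit operations and either reports failure or returns a nonzero rational vector $t$. If $\lambda(\T)\ge1$ and \eqref{cond} holds for a point $t_*$ as in \eqref{fixed}, then it returns $t$ with $\phi(t)\ge\lambda(\T)-2^{-b}$.
\end{lemma}

\begin{proof}
Put $\varepsilon=2^{-b}$ and $\eta=\varepsilon/(16pR^2)$. Let $k$ be the least integer with $2^{1-2^k}\le\eta$. Then $D=p^{2k}\le(b+R)^{O(1)}$. By Gram--Schmidt orthogonalization and rational scaling, find a matrix $U$ whose columns are an orthogonal basis of $V$ with lengths in $[1,2]$. Expand
\[
\Phi(\xi)=t_k(U\xi),\qquad\xi\in\R^r,
\]
using \eqref{ulm}. Each entry has at most $(D+1)^r$ monomials.

Let $\tau_j$ bound the logarithms of a common denominator, and of the sum of the absolute values, of all coefficients of $(U\xi,t_j,B_j)$. By \eqref{ulm} we can take $\tau_{j+1}\le p^2\tau_j+\ell^{O(1)}$. Hence $\tau_k\le D\ell^{O(1)}$. In particular, $\Phi$ has a computable Lipschitz bound $2^{D\ell^{O(1)}}$ on $[-1,1]^r$.

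For $\gamma\ge0$, let $S(\gamma)$ be the set of $\xi\in[-1,1]^r$ such that
\[
4R^2\|\Phi(\xi)\|^2\ge1,\qquad\T\Phi(\xi)^p\ge0,\qquad(\T\Phi(\xi)^p)^2\ge\gamma^2\|\Phi(\xi)\|^{2p}.
\]
On this set $\phi(\Phi(\xi))\ge\gamma$. By Lemma~\ref{tools}(iii), we can test whether $S(\gamma)$ meets a rational box. Report failure if $S(0)$ is empty. Otherwise, use bisection on $[0,R]$ to find $\gamma$ with $S(\gamma)\ne\emptyset$ that is within $\varepsilon/4$ of the largest such value.

Next, halve the cube repeatedly, cycling through the coordinates and always keeping a half that meets $S(\gamma)$. After $(D\ell b)^{O(1)}$ steps, the center $\tilde\xi$ satisfies $\|\Phi(\tilde\xi)-\Phi(\xi)\|\le\eta$ for some $\xi\in S(\gamma)$. Return $t=\Phi(\tilde\xi)$. Then $t\ne0$, and \eqref{lip} gives $\phi(t)\ge\gamma-\varepsilon/4$. The total cost is as stated.

Under the additional hypotheses, write $P_Vt_*=U\xi_*$. Then $\|\xi_*\|\le1$, and $\|\Phi(\xi_*)-t_*\|\le\eta$ by Lemma~\ref{newton}. By \eqref{lip} and \eqref{fixed}, $\xi_*\in S(\lambda-\varepsilon/8)$. Thus $\gamma\ge\lambda-3\varepsilon/8$, and $\phi(t)\ge\lambda-\varepsilon$.
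\end{proof}

It remains to choose $u$, $V$ and the scale.

\begin{algorithm}[Global maximization]\label{alg2}
The input is a symmetric tensor $\T_0$ with $\lambda(\T_0)>0$, and an integer $b\ge1$. Let $\theta_0$ be the least power of two with $\theta_0\ge\|\T_0\|_F$. For $\theta=\theta_0,\theta_0/2,\theta_0/4,\dots$, do the following.
\begin{enumerate}
\item Put $\T=\T_0/\theta$. Let $R$ be the least power of two with $R\ge\max\{1,\rho(\T)\}$.
\item \emph{Deterministic version.} Form the single pair $(u,V)=(0,\Top(T_{(1)},\mu/2))$.

\emph{Randomized version.} If $R>N$, form the same pair. Otherwise put $J=\lceil\log_2(R/\mu)\rceil$, and run Algorithm~\ref{alg1} independently $(b+1)(2^JN)^{CR^2}$ times. Pair each output $u$ with $V=\Top(\T u^{p-2},\mu/2)$.
\item Apply Lemma~\ref{solve} to every pair. If the best returned vector $t$ has $\phi(t)\ge1$, output it and stop.
\end{enumerate}
\end{algorithm}

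\begin{theorem}[Global solution]\label{main}
Consider problem \eqref{bpp} with $f_{\min}<0$, problem \eqref{mlp} with $\B\ne0$, or problem \eqref{sym} with $\lambda(\T)>0$. Without prior knowledge of $\kappa$ or $K$, a $b$-optimal solution can be computed

{\rm(i)} by a randomized algorithm which, with probability at least $1-2^{-b}$, returns such a solution within $(L+b)^{O(\kappa)}$ bit operations;

{\rm(ii)} by a deterministic algorithm in $L^{O(1)}(K+b)^{O(K)}$ bit operations.
\end{theorem}

\begin{proof}
By Lemma~\ref{reduce}, it suffices to analyze Algorithm~\ref{alg2}. Write $\lambda_0=\lambda(\T_0)$. The algorithm cannot stop while $\theta>\lambda_0$.

Let $\theta\le\lambda_0$, and fix $t_*$ as in \eqref{fixed}. The deterministic pair satisfies \eqref{cond} with $\delta=1$. A random pair satisfies the last two conditions in \eqref{cond} with $\delta=2^{-J}\le\mu/R$. By Theorem~\ref{local}, at least one random pair also satisfies the first, except with probability at most $e^{-b-1}$. Lemma~\ref{solve} then gives
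\[
\phi(t)\ge\lambda(\T)-2^{-b}\ge(1-2^{-b})\lambda(\T).
\]
So $t$ is $b$-optimal, and it passes the stopping test if $\theta\le\lambda_0/2$. Exactly two thresholds lie in $(\lambda_0/4,\lambda_0]$. Hence the algorithm stops at some $\theta>\lambda_0/4$ with a $b$-optimal vector. This is certain in the deterministic version, and has probability at least $1-2^{-b}$ in the randomized one.

We now bound the cost of the rounds with $\theta>\lambda_0/4$. There are $O(\log(2K))$ of them, and $K\le N\kappa$. In each round,
\[
R\le8\sqrt\kappa,\qquad\|\T\|_F^2\le16K,
\]
and $\T$ has bit length $L^{O(1)}\log(2R)$. The deterministic pair has $\dim V\le4\|\T\|_F^2/\mu^2=O(K)$. Together with Lemma~\ref{solve}, this proves (ii).

For (i), suppose first that $R\le N$. There are $(b+1)N^{O(R^2)}$ pairs. Each has $\|u\|\le2$, so $\dim V=O(R^2)$ by \eqref{slice}. The round therefore costs $(L+b)^{O(R^2)}$. If $R>N$, there is one pair, with $\dim V<R$. Its cost is $L^{O(1)}(b+R)^{O(R)}\le(L+b)^{O(R^2)}$. This proves (i).
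\end{proof}

Theorems~\ref{cauchy}, \ref{classes} and~\ref{main} give the following consequences. Polynomial time means polynomial in $L$ and $b$.

\begin{corollary}\label{cor}
{\rm(i)} Fix $a>0$. Problem \eqref{mlp} is solvable in deterministic polynomial time for all tensors with $\|\B\|_\sigma^2\ge a\|\B\|_F^2$. These include the tensors with entries in $[0,1]$ and mean at least $a$.

{\rm(ii)} For tensors of degree at most $\Delta$, with arbitrary signs and weights, it is solvable in randomized time $(L+b)^{O(\Delta)}$.

{\rm(iii)} The largest M-eigenvalue of every positive semi-definite biquadratic Cauchy tensor is computable to relative error $2^{-b}$ in deterministic time $L^{O(1)}(b+\log(2mn))^{O(\log(2mn))}$. Under the hypothesis of Theorem~\ref{cauchy}(ii) with $\gamma$ fixed, for instance when $c=d$, it is computable in randomized polynomial time.
\end{corollary}

\begin{remark}
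The mode unfoldings cannot be replaced by the $mn\times mn$ unfolding of a biquadratic tensor. Subtracting $\alpha\|x\|^2\|y\|^2$ with $\alpha\ge2\|\A\|_F$ brings the norm of that matrix within a factor $3$ of $|f_{\min}|$. Yet it leaves the minimizers, and hence the NP-hardness, unchanged.
\end{remark}

\section{Hardness results}

The Exponential Time Hypothesis (ETH) asserts that 3-SAT cannot be solved in time subexponential in the number of variables. It implies that $k$-Clique on $\nu$ vertices cannot be decided in time $h(k)\nu^{o(k)}$ for any computable $h$ \cite{CHKX}. The same reduction applies to bounded-error algorithms under the randomized ETH.

\begin{theorem}[Optimality of the exponent]\label{eth}
Assume ETH, and let $h$ be computable. No algorithm finds $b$-optimal solutions of \eqref{bpp} for all nonzero negative semi-definite tensors in time $h(K)(L+b)^{o(K)}$, or in time $h(\kappa)(L+b)^{o(\kappa)}$. Under the randomized ETH, this also holds for bounded-error algorithms.
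\end{theorem}

\begin{proof}
Take $k\ge2$ and a graph on $[\nu]$ with at least one edge. Let $x=(x_0,\dots,x_k)$ and $m=k+1$.

\emph{Step 1: linear forms.} For each $i\in[k]$, form the list of the linear forms $x_i-ax_0$ with $a\in[\nu]$. For each pair $i<j$ in $[k]$, form the list
\[
(x_i-ax_0)+\nu(x_j-a'x_0),\qquad(a,a')\text{ an ordered pair of adjacent vertices}.
\]
There are $S\le k^2$ lists. Repeat entries so that each has length $q=\nu^2$. Every form has norm at most $4\nu^2$. If $v_1,\dots,v_k$ is a clique, then each list contains a form vanishing at $(1,v_1,\dots,v_k)$.

Conversely, put $\tau=1/(13k\nu^2)$. Suppose that, at some unit vector $x$, each list contains a form of absolute value below $\tau$. Then $|x_i-v_ix_0|<\tau$ for some $v_i\in[\nu]$. Thus $1\le(1+k\nu)|x_0|+k\tau$, which gives $|x_0|\ge1/(4k\nu)$. For each $i<j$, some adjacent pair $(a,a')$ satisfies
\[
|x_0|\,|(v_i-a)+\nu(v_j-a')|<(\nu+2)\tau<\frac1{4k\nu}.
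\]
The integer on the left must vanish. Since $|v_i-a|<\nu$, we get $(v_i,v_j)=(a,a')$. Hence $v_1,\dots,v_k$ is a clique.

\emph{Step 2: the tensor.} Define the usual Clifford matrices by
\[
W_0=(x_0),\qquad W_i=\begin{pmatrix}W_{i-1}&x_iI\\x_iI&-W_{i-1}\end{pmatrix},\qquad W(x)=W_k.
\]
The matrix $W(x)$ is symmetric of size $2^k$ and linear in $x$, and $W(x)^2=\|x\|^2I$.

Let $y$ consist of a scalar $y_0$ and vectors $w_{s,j}\in\R^{2^k}$ for $s\in[S]$ and $j\in[q-1]$. Its dimension is $n=1+S(q-1)2^k$. Set $w_{s,0}=(y_0,0,\dots,0)^\top$ and $w_{s,q}=0$. Put $\eta=1/(2mn)$ and $\zeta=\eta/(3k)$. Let $\ell_{s,j}$ be the $j$th form of list $s$ multiplied by $\zeta/(4\nu^2)$, so that its norm is at most $\zeta$. Define the biquadratic forms
\[
g(x,y)=\sum_{s=1}^S\sum_{j=1}^q\big\|W(x)w_{s,j}-\ell_{s,j}(x)w_{s,j-1}\big\|^2,\qquad f=g-(1+\eta)\|x\|^2\|y\|^2.
\]
Let $x$ and $y$ be unit vectors. The vectors $W(x)w_{s,j}$ have total squared length $1-y_0^2$. The vectors $\ell_{s,j}(x)w_{s,j-1}$ have total squared length at most $k^2\zeta^2$. Therefore
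\begin{equation}\label{near}
|g(x,y)-(1-y_0^2)|\le2k\zeta+k^2\zeta^2\le\eta.
\end{equation}
So $f=-\|x\|^2y_0^2+e$, where the biquadratic form $e$ satisfies $-2\eta\le e\le0$ on the spheres. It follows that the tensor $\A$ of $f$ is negative semi-definite and $f_{\min}\le-1$. By \eqref{nsd}, the entries of the tensor of $e$ are at most $2\eta$ in absolute value. Thus $\|\A\|_F\le\sqrt{k+1}+1$, and
\begin{equation}\label{Kk}
\kappa\le K\le4k.
\end{equation}

\emph{Step 3: the gap.} If there is a $k$-clique, choose a unit $x$ at which each list has a vanishing form. Put $y_0=1$ and $w_{s,j}=\ell_{s,j}(x)W(x)w_{s,j-1}$. This recursion ends with $w_{s,q}=0$, as required. Hence $g(x,y)=0$ with $y\ne0$, and $f_{\min}=-1-\eta$.

Suppose there is no $k$-clique, and let $x,y$ be unit vectors. By Step~1, some list $s$ satisfies
\[
\tau':=\frac{\zeta\tau}{4\nu^2}\le|\ell_{s,j}(x)|\le1\qquad\text{for all }j.
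\]
Since $W(x)$ is orthogonal, $\|w_{s,j}\|\ge\tau'\|w_{s,j-1}\|-\sqrt g$. Iterating gives $0=\|w_{s,q}\|\ge(\tau')^q|y_0|-q\sqrt g$. If $y_0^2\ge1/2$, then
\[
g\ge\varepsilon:=\frac{(\tau')^{2q}}{2q^2}.
\]
Otherwise \eqref{near} gives $g\ge1/4\ge\varepsilon$. In both cases $f_{\min}\ge-1-\eta+\varepsilon$.

Take $b=\lceil\log_2(4/\varepsilon)\rceil$. Since $|f_{\min}|\le2$, the value of a $b$-optimal solution decides whether the clique exists. The construction takes time $2^{O(k)}\nu^{O(1)}$, and $L+b$ obeys the same bound. By \eqref{Kk}, either of the stated running times would decide $k$-Clique in time $h'(k)\nu^{o(k)}$ for a computable $h'$.
\end{proof}

Finally, we show that Corollary~\ref{cor}(iii) depends on semi-definiteness. The proof realizes Nesterov's cubic form for the clique number (see \cite[Section~9]{HL}) through small denominators.

\begin{theorem}\label{np}
For biquadratic Cauchy tensors with arbitrary rational generating vectors, finding a $b$-optimal solution of \eqref{bpp} is NP-hard, already for $b=O(\log m)$ and $f_{\min}<0$.
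\end{theorem}

\begin{proof}
Take a graph on $[m]$ with edge set $E\ne\emptyset$ and clique number $\omega$. Index $y$ by $\{0\}\cup E$, so that $n=1+|E|$. Put $\varepsilon=1/(8m^3n)$ and
\[
c_i=2^i,\qquad d_0=2^{m+2},\qquad d_e=\varepsilon-2^{m+2}-2^i-2^k\quad\text{for }e=\{i,k\}\in E.
\]
By uniqueness of binary expansions, $c_i+c_k+d_0+d_e=\varepsilon$ exactly when $e=\{i,k\}$. Every other denominator has absolute value at least $1$. Hence, on the spheres,
\[
\Big|\varepsilon f(x,y)-4y_0\sum_{e=\{i,k\}\in E}x_ix_ky_e\Big|\le\varepsilon\|x\|_1^2\|y\|_1^2\le\frac1{8m^2}.
\]
The minimum over $y$ of $4y_0\sum_ex_ix_ky_e$ is $-2(\sum_{\{i,k\}\in E}x_i^2x_k^2)^{1/2}$. By the Motzkin--Straus theorem \cite{MS}, the maximum of the last sum over unit vectors $x$ is $\frac12(1-1/\omega)$. Thus
\[
\big|\varepsilon f_{\min}+\sqrt{2(1-1/\omega)}\big|\le\frac1{8m^2}.
\]
If $2^{-b}\le1/(16m^2)$, a $b$-optimal solution determines $\sqrt{2(1-1/\omega)}$ within $1/(4m^2)$. Distinct values of $\omega\le m$ give numbers at least $1/(\sqrt2\,m^2)$ apart, so $\omega$ is determined.
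\end{proof}

Negating the generating vectors gives the same hardness for the largest M-eigenvalue.

\section{Conclusions}

Spherical biquadratic programs with negative optimal value, and spectral norms of tensors of fixed order, can be solved globally to $b$ bits in randomized time $(L+b)^{O(\kappa)}$. Under the randomized ETH, the linear dependence of the exponent on the unfolding gap is optimal. The constants in the exponents are large, so these are complexity bounds and we make no claim of practical speed.

Three questions remain. Can Algorithm~\ref{alg1} be derandomized with the same exponent? Can the quasi-polynomial bound in Corollary~\ref{cor}(iii) be made polynomial for all semi-definite Cauchy tensors? Finally, our method needs an optimal value that is large relative to the tensor, so it gives no efficient algorithm for the smallest M-eigenvalue of a positive definite Cauchy tensor. What is the complexity of computing that value to high relative accuracy?

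\end{document}
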